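# A SHORT PROOF OF THE CONVERGENCE OF THE MRV METHOD AT SIMPLE SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Lužanin and Lukić on the sublinear convergence of the MRV method. The setting is a mapping with Lipschitz second derivative, a root with a one-dimensional null space and nonzero projected second derivative, bounded relaxation parameters, and a starting point near the root in a narrow cone around the null space. One Taylor estimate controls both components of the error at every step. The published statement needs three corrections: a projector in the hypothesis, a relation between the radius and the aperture of the invariant cone, and a weaker lower bound for the first three iterates. We show that each is necessary.

*AMS Mathematics Subject Classification:* 65H10

*Key words and phrases:* singular root, MRV method, chord method, sublinear convergence

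## 1. Introduction

Let $x^*$ be a solution of
$$F(x)=0,\qquad F:D\subset\mathbb R^m\to\mathbb R^m,$$
at which $F'(x^*)$ is singular. Under a second-order nondegeneracy condition and for suitable starting points, Newton's method converges to $x^*$ linearly [8, 1]. Decker and Kelley [2] showed that the chord method converges sublinearly. Lužanin and Lukić [5, Theorem 2.5] carried this result over to the method with modification of the right-hand-side vector (MRV) of Krejić and Lužanin [4]. Our aim is a simpler proof of the theorem in [5].

**Algorithm (MRV).** Choose $x^0$ with $F'(x^0)$ invertible and real parameters $\alpha_n$. Put $H(x)=F'(x)-F'(x^0)$, and for $n=0,1,2,\dots$ compute
$$x^{n+1}=x^n-F'(x^0)^{-1}\bigl(I-\alpha_nH(x^n)\bigr)F(x^n).\tag{1}$$

The chord method is the case $\alpha_n\equiv0$.

Write $N$ and $X$ for the kernel and the range of $F'(x^*)$. Our standing assumptions are the following.

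- **(A1)** $F''$ exists and is Lipschitz continuous near $x^*$.
- **(A2)** $N$ is spanned by a unit vector $\phi$, and $\mathbb R^m=N\oplus X$. The projectors of this decomposition are $P_N$ and $P_X$.
- **(A3)** $P_NF''(x^*)(\phi,\phi)\ne0$.

For $\rho,\theta>0$, starting points are taken in the truncated cone
$$W_{\rho,\theta}=\{x:\ 0<\|x-x^*\|\le\rho,\ \ \|P_X(x-x^*)\|\le\theta\|P_N(x-x^*)\|\},$$
and the numbers $\zeta_n$ are defined by $P_N(x^n-x^*)=\zeta_nP_N(x^0-x^*)$.

Theorem 2.3 below is the theorem of [5], corrected in three places where the printed statement is false. Section 3 justifies each change.

1. In [5], condition (A3) is printed without $P_N$. The projected form is the standard one (see [6, Assumption 2.1]), and [5] uses it implicitly when inverting the operator $\bar D(x)$.
2. The lower bound $\zeta_n\ge(1+3n/4)^{-1}$ fails for $n=1,2,3$. We prove it for all $n\ge4$ and give a substitute for those three indices.
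3. For the iterates to stay in $W_{\rho,\theta}$, the small numbers $\rho$ and $\theta$ cannot be independent: $\rho^2$ must be at most a constant multiple of $\theta$. The other conclusions need no such relation.

The proof in [5] rests on an expansion of $F'(x)^{-1}$, five estimates for the first (Newton) step, and four lemmas. Two of the lemmas are quoted from the analysis of the chord method in [2], and the last one carries five inequalities simultaneously. Here the induction has a single hypothesis, membership in a parabolic region. The region is scaled to contain $x^0$, so the first step needs no separate treatment. A weighted norm lets us estimate the $N$- and $X$-components together. Only Taylor's formula and linear algebra are used.

Several ingredients have earlier sources. The idea of bounding the $X$-component by the square of the $N$-component, and the quadratic recursion for $\zeta_n$, come from [2], as reported in [5]. Lemma 2.1 is a form of the classical estimate of $F'(x)^{-1}$ in a cone [8, 1]. Treating an extra term as a small perturbation of the right-hand side is familiar from perturbed Newton methods [3]. Passing to reciprocals in a quadratic recursion is a textbook device; cf. [7].

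## 2. Main Result

Assume (A1)–(A3), fix $\bar\alpha>0$, and translate so that $x^*=0$. For $x^0\in W_{\rho,\theta}$ put
$$L=F'(0),\quad B=F''(0),\quad b=B(\phi,\phi),\quad A=F'(x^0),$$
$$u=P_Nx^0,\qquad r=\|u\|,\qquad \varepsilon=\rho+\theta .$$
We take $\varepsilon\le1/4$, and so small that (A1) holds on the ball of radius $4\varepsilon$. In this section, the constants in $O(\cdot)$ and the thresholds for $\varepsilon$ depend only on $F$ and $\bar\alpha$.

The parabolic region is
$$S=\{\zeta u+y:\ 0<\zeta\le1,\ \ y\in X,\ \ \|y\|\le\varepsilon r\zeta^2\}.$$
It contains $x^0$, with $\zeta=1$. Every $x=\zeta u+y\in S$ satisfies
$$\tfrac34r\zeta\le\|x\|\le\tfrac54r\zeta .\tag{2}$$
Taking $x=x^0$ gives $0<r\le2\rho\le2\varepsilon$.

**Lemma 2.1.** *For small $\varepsilon$ and all $s\in\mathbb R$, $y\in X$,*
$$A(su+y)=sr^2b+Ly+O\bigl(\varepsilon r^2|s|+r\|y\|\bigr),\tag{3}$$
$$r^2|s|+\|y\|=O\bigl(\|A(su+y)\|\bigr).\tag{4}$$
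*In particular, $A$ is invertible.*

*Proof.* We have $A=L+B(x^0,\cdot)+O(r^2)$, $u=\pm r\phi$ and $\|x^0-u\|\le\varepsilon r$. Hence $Au=r^2b+O(\varepsilon r^2)$ and $Ay=Ly+O(r\|y\|)$, which is (3).

The fixed linear map $(t,y)\mapsto tb+Ly$ is injective on $\mathbb R\times X$, because $b\notin X$ and $N\cap X=\{0\}$. So $\|tb+Ly\|\ge\mu(|t|+\|y\|)$ for some $\mu>0$. With $t=sr^2$, (3) gives
$$\|A(su+y)\|\ge\bigl(\mu-O(\varepsilon)\bigr)\bigl(r^2|s|+\|y\|\bigr).$$
This proves (4). Since $u$ and $X$ span $\mathbb R^m$, the matrix $A$ is invertible. □

**Lemma 2.2.** *There is $C>0$, depending only on $F$ and $\bar\alpha$, such that the following holds for small $\varepsilon$. Let $x=\zeta u+y\in S$ and $|\alpha|\le\bar\alpha$, and write*
$$x^+=x-A^{-1}(I-\alpha H(x))F(x)=\zeta^+u+y^+,\qquad y^+\in X .$$
*Then*
$$r^2\bigl|\zeta^+-\zeta+\tfrac12\zeta^2\bigr|+\|y^+\|\le C\varepsilon r^2\zeta^2.\tag{5}$$

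*Proof.* Put $E=\varepsilon r^2\zeta^2$. Then $r\|y\|\le E$, and $\|x\|^3=O(E)$ by (2). Also $B(x,x)=\zeta^2r^2b+O(r\|y\|)$. Taylor's formula $F(x)=Lx+\frac12B(x,x)+O(\|x\|^3)$, followed by (3), therefore gives
$$F(x)=\tfrac12\zeta^2r^2b+Ly+O(E)=A\bigl(\tfrac12\zeta^2u+y\bigr)+O(E).$$
The first equality shows that $F(x)=O(\varepsilon r\zeta^2)$. Since $H(x)=O(\|x-x^0\|)=O(r)$, we get $\alpha H(x)F(x)=O(E)$. Consequently
$$A\bigl(x^+-(\zeta-\tfrac12\zeta^2)u\bigr)=A\bigl(\tfrac12\zeta^2u+y\bigr)-F(x)+\alpha H(x)F(x)=O(E).$$
Now apply (4). □

The theorem follows by iterating (5).

**Theorem 2.3.** *Assume (A1)–(A3) and let $\bar\alpha>0$. There are $\delta,M>0$ such that, whenever $\rho+\theta\le\delta$, $x^0\in W_{\rho,\theta}$ and $|\alpha_n|\le\bar\alpha$ for all $n$, the iterates (1) are well defined, converge to $x^*$, and have the following properties.*

*(a) For $n\ge0$,*
$$0<\zeta_n\bigl(1-\tfrac34\zeta_n\bigr)\le\zeta_{n+1}\le\zeta_n\bigl(1-\tfrac14\zeta_n\bigr).$$

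*(b) For $n\ge1$, with $a_n=1$ if $n\ge4$ and $a_1=a_2=a_3=4/3$,*
$$\Bigl(a_n+\frac{3n}4\Bigr)^{-1}\|P_N(x^0-x^*)\|\le\|P_N(x^n-x^*)\|\le\Bigl(1+\frac n4\Bigr)^{-1}\|P_N(x^0-x^*)\| .$$

*(c) For $n\ge1$, $\ \|P_X(x^n-x^*)\|\le\|x^{n-1}-x^*\|^2$.*

*(d) If $M\rho^2\le\theta$, and in particular if $\rho\le\theta$, all iterates lie in $W_{\rho,\theta}$.*

*Proof.* Choose $\delta$ so small that the lemmas apply and $C\delta\le1/100$, and put $M=20C$.

Suppose that $x^n=\zeta_nu+y_n\in S$, as is the case for $n=0$. By (5),
$$\zeta_{n+1}=\zeta_n(1-c_n\zeta_n),\qquad |c_n-\tfrac12|\le C\varepsilon\le0.01.\tag{6}$$
Thus $0.49\,\zeta_n\le\zeta_{n+1}\le\zeta_n$, and so $\zeta_n^2\le5\zeta_{n+1}^2$. Using (5) again, together with $r\le2\rho$,
$$\|y_{n+1}\|\le C\varepsilon r^2\zeta_n^2\le10C\rho\,\varepsilon r\zeta_{n+1}^2.\tag{7}$$
As $10C\rho\le1/10$, we have $x^{n+1}\in S$. By induction, all iterates lie in $S$ and satisfy (6) and (7).

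Statement (a) is immediate from (6). Statement (c) follows from the first inequality in (7) and from (2).

For $n\ge1$ we have $\zeta_n\le\zeta_1\le0.51$, so (2) gives $0<\|x^n\|\le\frac34r\le\|x^0\|\le\rho$. If $M\rho^2\le\theta$, then $10C\rho\varepsilon=10C\rho^2+10C\rho\theta\le\theta$, and (7) gives $\|y_n\|\le\theta r\zeta_n$. This proves (d); the particular case holds because $M\rho\le1$.

For (b), rewrite (6) as
$$\frac1{\zeta_{n+1}}-\frac1{\zeta_n}=\frac{c_n}{1-c_n\zeta_n}.$$
These increments are at least $1/4$. Hence $1/\zeta_n\ge1+n/4$, and $x^n\to0$ by (2). For $n\ge1$ the increments are at most $0.51/(1-0.51^2)<3/4$, so the lower bound in (b) needs checking only at $n=1$ and $n=4$.

At $n=1$ we have $1/\zeta_1\le1/0.49<4/3+3/4$. Four applications of (6), starting from $\zeta_0=1$, give
$$(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=\Bigl(\frac12,\ \frac38,\ \frac{39}{128},\ \frac{8463}{32768}\Bigr)+O(\varepsilon).\tag{8}$$
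The last fraction exceeds $1/4$. After decreasing $\delta$ if necessary, $1/\zeta_4\le4$, as required. □

Since $x^n\in S$, we have $\|x^n\|=r\zeta_n(1+O(\zeta_n))$. Together with (6) and $\zeta_n\to0$, this gives $\|x^{n+1}\|/\|x^n\|\to1$, so the convergence is sublinear.

## 3. Examples

This section shows that the three corrections cannot be avoided. It is not used in the proof above. Again $x^*=0$.

**Example 3.1 (the projector).** Let $F(x)=(x_1+x_2^2,\ x_2^3)^T$ and $\phi=(0,1)^T$. Then $F''(0)(\phi,\phi)=(2,0)^T$ is nonzero, as [5] requires, but it lies in $X$. For $x^0=(0,\rho)^T$ and $\alpha_n\equiv0$ we get $\zeta_{n+1}=\zeta_n-\zeta_n^3/3$. Thus $\zeta_1=2/3$ and $\zeta_2=\zeta_1(1-\frac29\zeta_1)$, contrary to (a).

In fact, assuming (A3) loses no valid case. Suppose that (A1) and (A2) hold, that $P_Nb=0$, and that the conclusions of [5, Theorem 2.5] hold on some small $W_{\rho,\theta}$ with $\alpha_n\equiv0$. Fix $x^0\in W_{\rho,\theta}$ and let constants depend on it. Then $\zeta_n$ has exact order $1/n$ and $y_n=O(n^{-2})$, so Taylor's formula gives $P_NF(x^n)=O(n^{-3})$. Summing $A(x^k-x^{k+1})=F(x^k)$ over $k\ge n$ yields
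$$\zeta_nP_NAu+P_NAy_n=O(n^{-2}),$$
which forces $P_NAu=0$. Hence $P_NF'(x)\phi=0$ throughout $W_{\rho,\theta}$.

Differentiating at the interior points $t\phi$, $0<t<\rho$, gives $P_NF''(t\phi)(\phi,\cdot)=0$. So $P_NF'(t\phi)$ is constant in $t$ and equals $P_NL=0$. Then $F'(t\phi)$ is singular and the method is undefined for $x^0=t\phi$, a contradiction.

**Example 3.2 (the first three iterates).** For $F(x)=(x_1,\ x_2^2)^T$ and $\alpha_n\equiv0$, the recursion $\zeta_{n+1}=\zeta_n-\zeta_n^2/2$ is exact. Table 1 compares it with the lower bound printed in [5].

| $n$ | $\zeta_n$ | $(1+3n/4)^{-1}$ | printed bound |
|---|---|---|---|
| 1 | $1/2$ | $4/7$ | fails |
| 2 | $3/8$ | $2/5$ | fails |
| 3 | $39/128$ | $4/13$ | fails |
| 4 | $8463/32768$ | $1/4$ | holds |

Table 1.

By (8), the same three failures occur for every $F$ satisfying (A1)–(A3), once $\rho+\theta$ is small.

**Example 3.3 (radius and aperture).** The mapping $F(x)=(x_1+x_2^3,\ x_2^2)^T$ satisfies (A1)–(A3), and $x^0=(0,\rho)^T$ lies in $W_{\rho,\theta}$ for every $\theta$. Whatever the value of $\alpha_0$, the first iterate is $x^1=(\rho^3/2,\ \rho/2)^T$. It belongs to $W_{\rho,\theta}$ only if $\rho^2\le\theta$. So the condition in (d) is in general sharp up to the constant $M$.
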